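# A Short Proof of the S-Lemma for Univariate Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Wong and Zhang proved that, for real univariate polynomials $f$ and $g$ with $\gcd(g,g')=1$, the implication $g\ge0\Rightarrow f\ge0$ holds exactly when $h_1f-h_2g$ is nonnegative for some nonnegative polynomials $h_1,h_2$, not both zero. We prove this theorem and its strict version by choosing the best multipliers and counting the points where they perform worst. The proof uses only compactness, the bound on the number of roots of a polynomial, and the pigeonhole principle. It also covers several constraints, provided that the feasible set is the closure of the strictly feasible set. For one constraint and nonconstant $f,g$, a variant gives $\deg h_1<\deg g$ and $\deg h_2<\deg f$.

*Key words:* S-lemma, nonnegative polynomials, theorem of the alternative, Chebyshev approximation

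## 1. Introduction

For real univariate polynomials $f,g_1,\dots,g_k$, an S-lemma compares the following two assertions.

**Statement 1.** *$f(x)\ge0$ at every $x\in\mathbf R$ with $g_1(x)\ge0,\dots,g_k(x)\ge0$.*

**Statement 2.** *There are nonnegative polynomials $\lambda_0,\dots,\lambda_k$, not all zero, with*
$$\lambda_0(x)f(x)-\sum_{i=1}^k\lambda_i(x)g_i(x)\ge0\qquad\forall x\in\mathbf R.$$

The model is the quadratic result of Yakubovich [10], which is surveyed in [6].

**Theorem 1** ([10]). *Let $f,g$ be quadratic functions on $\mathbf R^n$, with $g$ positive somewhere. Then $f\ge0$ on $\{g\ge0\}$ if and only if $f-\lambda g\ge0$ on $\mathbf R^n$ for some constant $\lambda\ge0$.*

Constant multipliers do not suffice in higher degree, as $f=x^3$, $g=x$ shows. He, Wong and Zhang [1] proved that Statements 1 and 2 are equivalent when $k=1$ and $\gcd(g_1,g_1')=1$, and asked what happens for $k\ge2$. They split both polynomials into factors of degree at most two, treat pairs of factors case by case, and multiply the resulting certificates together.

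A second route goes through Witt's theorem [9]: a nondegenerate quadratic form of dimension at least three over $\mathbf R(x)$ is isotropic if it is indefinite at all but finitely many real $x$. Applied to the diagonal form $\langle f,-g_1,\dots,-g_k,-1\rangle$ with nonzero entries, it derives Statement 2 from Statement 1, even with square multipliers. For $k=1$, the equation $a^2f=b^2g_1+c^2$ can be solved with linear degree bounds by the method of van Hoeij and Cremona [8]. That method reduces to squarefree coprime coefficients, takes square roots modulo their irreducible factors, and solves a linear system depending on the parities of the degrees. For $k=1$, multipliers can also be extracted from the Positivstellensatz [7].

Our contribution is therefore the proof, and we claim no priority for the existence of the multipliers. The proof does not factor the given polynomials, and it needs no induction on their degrees and no reduction to generic data. It constructs the multipliers without distinguishing cases by degree or root multiplicity. None of the results above is used.

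The tools come from approximation theory. Lemma 1 is a one-sided form of Kolmogorov's criterion for best uniform approximation [4], and counting the double zeros of an extremal polynomial is standard for Chebyshev systems [3]. We have not seen them applied to this problem. Sections 3 and 4 contain the whole proof, and the later sections give refinements and examples.

## 2. Two order relations

Polynomials are real and univariate unless stated otherwise. A polynomial is *nonnegative* if it is nonnegative on all of $\mathbf R$. We use the notation of [1].

**Definition 1.** We write $f\succeq g$ if
$$h_1f=h_2g+h_3\tag{1}$$
for some nonnegative polynomials $h_1,h_2,h_3$, not all zero. We write $f\succ g$ if, in addition, $h_3$ can be taken positive on $\mathbf R$.

Thus $f\succeq g$ is Statement 2 for $k=1$. Individual multipliers may vanish, as they do in the example following Theorem 5 of [1]. Remark 1 shows how to make all three nonzero when $fg\ne0$.

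## 3. Technical preparations

**Lemma 1 (Improvement).** *Let $X$ be a nonempty compact space, and let $K$ be a nonempty convex set of continuous real functions on $X$, compact in the uniform norm. Suppose that for each $\varphi\in K$ with $\min\varphi<0$, some $\psi\in K$ is nonnegative at every minimizer of $\varphi$. Then $K$ contains a nonnegative function.*

*Proof.* Choose $\varphi\in K$ with $\mu=\min\varphi$ as large as possible. Suppose that $\mu<0$, and take $\psi$ as in the hypothesis. The compact set $C=\{\psi\le\mu\}$ contains no minimizer of $\varphi$. Hence, for small $\epsilon\in(0,1)$,
$$(1-\epsilon)\varphi+\epsilon\psi>\mu$$
on $C$. The same inequality holds outside $C$, where $\psi>\mu$ and $\varphi\ge\mu$. This contradicts the choice of $\varphi$. $\square$

The next lemma is a polynomial analogue of Yuan's lemma [11] on the maximum of two quadratic forms.

**Lemma 2 (Alternative).** *Let $p_1,\dots,p_k$ be polynomials with $\max_ip_i(x)\ge0$ for all $x\in\mathbf R$. Choose integers $m_i\ge0$ with $\deg p_i\le2m_i$, and put $d=\sum_im_i$. Then $\sum_ih_ip_i$ is nonnegative for some nonnegative polynomials $h_i$, not all zero, with $\deg h_i\le2(d-m_i)$.*

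*Proof.* Consider the tuples $(h_1,\dots,h_k)$ of nonnegative polynomials with $\deg h_i\le2(d-m_i)$ and $\sum_i\int_0^1h_i=1$. They form a nonempty convex set. It is compact, being closed and bounded for the norm $\sum_i\int_0^1|h_i|$ on a finite-dimensional space. The corresponding functions
$$\varphi=\frac{\sum_ih_ip_i}{1+x^{2d+2}}$$
are continuous on $X=\mathbf R\cup\{\infty\}$, vanish at $\infty$, and form a compact convex set $K$. It suffices to check the hypothesis of Lemma 1.

Suppose that $\min\varphi=-t<0$. The minimizers are the real zeros of
$$\sum_ih_ip_i+t\,(1+x^{2d+2}).$$
This polynomial is nonnegative and has degree exactly $2d+2$. Its real zeros are multiple, so there are at most $d+1$ of them. Enlarge them to a set $Z$ of exactly $d+1$ real numbers.

At each point of $Z$ some $p_i$ is nonnegative. Since $d+1>\sum_im_i$, some $p_j$ is nonnegative at $m_j+1$ points of $Z$. Let $q$ be the product of $(x-z)^2$ over the other $d-m_j$ points $z\in Z$, scaled so that $\int_0^1q=1$. Then
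$$\psi=\frac{q\,p_j}{1+x^{2d+2}}$$
belongs to $K$ and is nonnegative on $Z$. $\square$

## 4. Proof of the S-lemma

The next two results are Theorems 4 and 5 of [1].

**Theorem 2 (Strict version).** *If $f>0$ on $\{g\ge0\}$, then $f\succ g$.*

*Proof.* The function $\max\{f,-g\}$ is positive and continuous, and it agrees with a polynomial near each end of the line. It is therefore bounded below by some $\epsilon>0$. Lemma 2, applied to $f-\epsilon$ and $-g-\epsilon$, gives nonnegative $h_1,h_2$, not both zero, with
$$h_3:=h_1f-h_2g\ \ge\ \epsilon(h_1+h_2).$$
If $h_1$ and $h_2$ share a real zero $z$, divide both by $(x-z)^2$. All the inequalities persist by continuity. After finitely many such steps $h_1+h_2$ is positive on $\mathbf R$, and then so is $h_3$. $\square$

**Theorem 3 (S-lemma).** *If $f\ge0$ on $\{g\ge0\}$, then $f\succeq g$. The converse holds when $\gcd(g,g')=1$.*

*Proof.* "$\Longrightarrow$" We have $\max\{f,-g\}\ge0$ on $\mathbf R$, so Lemma 2 applies to $f$ and $-g$.

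"$\Longleftarrow$" Suppose that (1) holds and that $f(x_0)<0\le g(x_0)$. Since $g$ changes sign at each of its real roots, $f<0<g$ on some open interval near $x_0$. On that interval
$$0\ge h_1f=h_2g+h_3\ge0.$$
So $h_1,h_2,h_3$ all vanish there, and hence identically. This contradicts Definition 1. $\square$

**Remark 1.** If $f\succeq g$ and $fg\ne0$, all three multipliers can be made nonzero. Put $(p_1,p_2,p_3)=(f,-g,-1)$, so that $\sum_ih_ip_i=0$. Choose $j$ with $u=h_jp_j\ne0$, and let $\sigma=p_1+p_2+p_3$. Replace $h_j$ by $4u^2+(1-u\sigma)^2h_j$, and each other $h_i$ by $4u^2+(1+u\sigma)^2h_i$. The new sum is
$$4u^2\sigma+(1-u\sigma)^2u-(1+u\sigma)^2u=0.$$
Some restriction is needed, since $f=0$, $g=x$ forces $h_2=h_3=0$ in (1).

## 5. Degree bounds and extension to several constraints

Lemma 2 already bounds the degrees linearly. For one constraint, running the argument on a circle lowers each bound by two.

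**Theorem 4.** *Let $\deg f\le2m$ and $\deg g\le2n$, where $m,n\ge1$.*

1. *If no real $x$ satisfies $f(x)<0<g(x)$, then $f\succeq g$ with $\deg h_1\le2n-2$ and $\deg h_2\le2m-2$.*
2. *If $f>0$ on $\{g\ge0\}$, then $f\succ g$ with the same bounds.*

*Proof.* If $f$ or $-g$ is nonnegative, part 1 holds with $(h_1,h_2)=(1,0)$ or $(0,1)$. Otherwise the disjoint open sets $\{f<0\}$ and $\{g>0\}$ are both nonempty, so they cannot cover $\mathbf R$. Pick $x_0$ with $f(x_0)\ge0\ge g(x_0)$.

Put $F=y^{2m}f(x/y)$ and $G=y^{2n}g(x/y)$. The open sets $\{F<0\}$ and $\{G>0\}$ in the plane are disjoint, since a nonempty intersection would contain a point with $y\ne0$. Both are unions of punctured lines through the origin.

Let $X$ be the unit circle. Let $K$ consist of the functions $\varphi=H_1F-H_2G$ on $X$, where $H_1,H_2$ are nonnegative binary forms of degrees $2n-2$ and $2m-2$ with $\int_X(H_1+H_2)=1$. As before, $K$ is nonempty, compact and convex.

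If $\min_X\varphi=-t<0$, then the minimizers are zeros of the nonnegative form
$$H_1F-H_2G+t\,(x^2+y^2)^{m+n-1}.$$
This form is nonzero because it is positive at $(x_0,1)$. Its real linear factors have even multiplicity, so it vanishes on at most $m+n-1$ lines through the origin. Hence at most $n-1$ of these lines meet $\{F<0\}$, or at most $m-1$ meet $\{G>0\}$.

In the first case, choose a product $Q$ of $n-1$ squares of nonzero linear forms that vanishes on the lines meeting $\{F<0\}$, and scale it so that $\int_XQ=1$. Then $\psi=QF\in K$ is nonnegative at every minimizer. In the second case, use $\psi=-QG$ with $m-1$ squares. Lemma 1 now gives a nonnegative member of $K$, and setting $y=1$ proves part 1.

For part 2, repeat the proof of Theorem 2, applying part 1 to $f-\epsilon$ and $g+\epsilon$. The divisions only lower the degrees. $\square$

For nonconstant $f,g$, take $m=\lceil\deg f/2\rceil$ and $n=\lceil\deg g/2\rceil$. Theorem 4 then gives $\deg h_1<\deg g$ and $\deg h_2<\deg f$. The degree of $h_1$ in [1, Theorem 6] is $2s+2(m-r)(n-s-1)$ for certain integers $0\le r<m$ and $0\le s<n$. This is always at least $2n-2$, and the comparison for $h_2$ is symmetric. So Theorem 4 supplies multipliers within those bounds as well.

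**Remark 2.** Neither bound in part 1 can be lowered. Take $f=x(x-1)^{2m-2}$ and $g=x(x+1)^{2n-2}$. Both change sign, so $h_1$ and $h_2$ in (1) are nonzero. Near $x=1$ we have $0\le h_2g\le h_1f$, which forces $(x-1)^{2m-2}\mid h_2$. Near $x=-1$ we have $h_1|f|\le h_2|g|$, which forces $(x+1)^{2n-2}\mid h_1$.

Lemma 2 also answers the question in [1] about several constraints.

**Corollary 1.** *Statement 2 holds if and only if $f\ge0$ on $U=\{x:g_i(x)>0\text{ for all }i\}$. In particular, Statement 1 always implies Statement 2. The two are equivalent if $\{x:g_i(x)\ge0\text{ for all }i\}$ is the closure of $U$.*

*Proof.* If $f\ge0$ on $U$, apply Lemma 2 to $f,-g_1,\dots,-g_k$. If $f$ is negative somewhere on $U$, then $f,-g_1,\dots,-g_k$ are all negative on an open interval. The inequality in Statement 2 then forces every $\lambda_i$ to vanish there, and hence identically. The last assertion follows by continuity. $\square$

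It is not enough that each $g_i$ have simple roots. For $f=-1$, $g_1=x$ and $g_2=-x$, Statement 2 holds with multipliers $(0,1,1)$, while Statement 1 fails at $x=0$.

## 6. Examples of applications

**Example 1 (Quadratic constraints).** Suppose that $\deg g\le2$, that $g$ is positive somewhere, and that $f\ge0$ on $\{g\ge0\}$. By Theorem 4, $h_1$ can be taken constant. It is nonzero, since otherwise $h_2g\le0$ would force $h_2=0$ too. Thus $f=\theta_0+\theta_1g$ with $\theta_0,\theta_1$ nonnegative. The choices $g=x$ and $g=x(1-x)$ recover the Pólya–Szegő and Fekete representations, as in [1]. For $\deg f\le4$ and quadratic $g$, see also Jukic [2, Lemma 2.3.3].

**Example 2 (Semidefinite feasibility).** Fix $f,g$ with $\deg f\le2m$, $\deg g\le2n$, $m,n\ge1$ and $\gcd(g,g')=1$. A polynomial of degree at most $2e$ is nonnegative exactly when it has a positive semidefinite Gram matrix of order $e+1$ (see [5]). By Theorems 3 and 4, Statement 1 is therefore equivalent to a semidefinite feasibility problem with blocks of orders $n$, $m$ and $m+n$. Its linear constraints are (1) and the normalization $\int_0^1(h_1+h_2)=1$.

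## 7. A numerical illustration

Section 7 of [1] treats
$$f=(x+1)(x-3)(x-5),\qquad g=x(x-1)(x-6)(x-8)(x-9),$$
and constructs $h_1,h_2$ of degrees $8$ and $6$. Theorem 4 guarantees degrees at most $4$ and $2$. For this pair even smaller degrees suffice:
$$(x^2+20)f-g=17(x^2-5x+1)^2+(22x^2-122x+283).$$
The last quadratic has negative discriminant, so $f\succ g$.

## 8. Conclusions

The univariate S-lemma follows from one count. A normalized combination that takes a negative value has at most $d+1$ minimizers, and a single term $q\,p_j$ can be made nonnegative at all of them. Such a combination can always be improved, so the best one is nonnegative.

Unlike the constructions in [1] and [8], this argument gives no formula for the multipliers, but it confines them to a semidefinite program of known size. We have proved the degree bounds sharp only for one constraint, in part 1 of Theorem 4, and we leave the best bounds for several constraints open.
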